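# Positive Definiteness of Geodesic Gaussian Kernel Matrices on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian kernel built from a geodesic distance is generally indefinite, yet its Gram matrices on finite samples are often positive definite. In a COLT 2016 open problem, Feragen and Hauberg asked for the probability of this event. We study the kernel $\exp(-\lambda\rho^2)$ on $n$ random points of an arbitrary closed smooth manifold of dimension $d\ge2$. With high probability, the Gram matrix is positive definite for all $\lambda\ge\varepsilon n^{2/d}/\log n$, for any fixed $\varepsilon>0$. For a generic metric, no smaller order suffices. Below this scale, the answer depends on the regularity of the metric rather than the size of its curvature: for every metric of finite Gevrey order $\sigma$, the critical exponent of $n$ is exactly $(2-1/\sigma)/d$. The proofs rest on an equivalence between the regularity of a metric and the distance of its Gaussian kernel from the positive semidefinite kernels.

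## 1 INTRODUCTION

Directions, rotations, subspaces and shapes are naturally modelled as points of a Riemannian manifold. The most direct way to apply kernel methods to such data is to substitute the geodesic distance $\rho$ into the Gaussian kernel, which gives $k_\lambda=\exp(-\lambda\rho^2)$. However, support vector machines, Gaussian processes and kernel k-means rely on positive semidefinite (p.s.d.) Gram matrices, and the substitution does not preserve this property. By a theorem of Schoenberg (1938), $k_\lambda$ is p.s.d. for all $\lambda$ only on Euclidean spaces (Feragen et al., 2015; Jayasumana et al., 2015). It is p.s.d. for no $\lambda$ on the circle (Da Costa et al., 2023a), on closed manifolds that are not simply connected (Li, 2023), and on compact symmetric spaces (Da Costa et al., 2023b).

A learning algorithm only evaluates the kernel on a sample. Feragen and Hauberg (2016) observed that the resulting matrices are positive definite over large intervals of bandwidths, and asked how the probability of this event depends on the space and the sample. Li (2023) likewise asked for a quantitative account of positivity that holds at coarse scales and is lost at fine ones. The negative results above give no rate in the sample size. Harmonic analysis, as used by Da Costa et al. (2023b), requires a symmetric space. For a general smooth metric, the only sufficient condition we know of is diagonal dominance. It fails once three points lie well within one bandwidth of each other, and so requires $\lambda$ of order at least $n^{3/d}$.

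### 1.1 Contributions

**Guarantees on all smooth manifolds.**

1. We show that **$\lambda\ge\varepsilon n^{2/d}/\log n$ is sufficient** on every closed smooth manifold.
2. We prove a matching **impossibility result**. Any smaller order fails for a generic metric, and hence for metrics arbitrarily close in $C^\infty$ to a round sphere or a flat torus.

**The threshold of a given manifold.**

3. We determine the **exact critical exponent** of every metric of finite Gevrey order. Together with the generic case, this shows that every exponent in $[1/d,2/d]$ occurs.
4. We establish an **equivalence between approximate positivity and regularity**. For every smooth metric, the rate at which $k_\lambda$ approaches the p.s.d. kernels determines the Gevrey order.

## 2 FORMAL SETTING AND BACKGROUND

Let $(M,g)$ be a closed connected $C^\infty$ Riemannian manifold of dimension $d\ge2$, with geodesic distance $\rho$. Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ whose density is bounded above and away from zero. This condition does not depend on the choice of $g$. We write
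$$N=n^{1/d},\qquad G_\lambda=\big(k_\lambda(X_i,X_j)\big)_{i,j\le n}.$$

**Problem setup.** We want to locate the transition between two disjoint events, with probabilities
$$p_n^+(\Lambda)=\mathbb P\big(G_\lambda\text{ is positive definite for every }\lambda\ge\Lambda\big),$$
$$p_n^-(\Lambda)=\mathbb P\big(G_\lambda\text{ has a negative eigenvalue for every }0<\lambda\le\Lambda\big).$$
The *critical exponent* is $\alpha_*=\inf\{\alpha:p_n^+(n^\alpha)\to1\}$.

We often use Schur's theorem that products of p.s.d. kernels are p.s.d. In particular,
$$G_\lambda\succeq0\ \Longrightarrow\ G_{j\lambda}\succeq0\quad\text{for all integers }j\ge1.\tag{1}$$

**Background on Gevrey classes.** For $\sigma\ge1$, a function is of class $\mathcal G^\sigma$ if on each compact set it satisfies $|\partial^\alpha f|\le B^{|\alpha|+1}(|\alpha|!)^\sigma$ for some $B$ and all $\alpha$. The class $\mathcal G^1$ consists of the analytic functions, while every larger class contains bump functions. A metric is of class $\mathcal G^\sigma$ if its coefficients are $\mathcal G^\sigma$ in some atlas with $\mathcal G^\sigma$ transition maps. Its *Gevrey order* $\sigma_*\in[1,\infty]$ is the infimum of such $\sigma$. Lemma 2 expresses this order through the derivatives of the curvature tensor.

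**Notation.** Constants $c,C>0$ may depend on $M,g,\mu,\sigma$ and may change between occurrences. We put $Q=[-1,1]^d$ and let $r_0$ be one third of the injectivity radius. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. "Within $\epsilon$" refers to the supremum norm. A quantity is $e^{-\omega(m)}$ if it is $O(e^{-Km})$ for every $K$.

## 3 GUARANTEES FOR GEODESIC GAUSSIAN KERNEL MATRICES

We begin with a limit on what smoothness alone can provide. A set of metrics is *residual* if it contains a countable intersection of open dense sets in the $C^\infty$ topology. Such a set is dense by Baire's theorem.

**Theorem 1 (Impossibility below $n^{2/d}/\log n$).** *Fix $M$, $\mu$ and positive sequences with $a_n=o(n^{2/d}/\log n)$ and $b_n/n^{1/d}\to\infty$. For a residual set of smooth metrics on $M$,*
$$\limsup_n p_n^-(a_n)=1\qquad\text{and}\qquad\limsup_n p_n^+(b_n)=1.$$

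The first conclusion is the impossibility result. Since it holds on a dense set, it cannot be avoided by keeping finitely many curvature derivatives close to those of a model space. The second conclusion shows that a subsequence is unavoidable: the threshold of a generic metric oscillates as $n$ grows.

The scale in Theorem 1 is sufficient for every smooth metric, and more regular metrics allow smaller $\lambda$.

**Theorem 2 (Sufficient conditions).**

*(a) For every smooth metric and every $\varepsilon>0$, we have $p_n^+(\varepsilon n^{2/d}/\log n)\ge1-2/n$ for large $n$.*

*(b) If $g$ is of class $\mathcal G^\sigma$, there is $K$ such that $p_n^+(Kn^{(2-1/\sigma)/d})\ge1-2/n$ for large $n$.*

The exponent in (b) is optimal for each individual metric of finite order.

**Theorem 3 (Necessary conditions).** *If $\sigma_*<\infty$ and $\theta<2-1/\sigma_*$, then $\limsup_np_n^-(n^{\theta/d})=1$. Consequently,*
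$$\alpha_*=\frac1d\Big(2-\frac1{\sigma_*}\Big).$$

Every finite order occurs. On the torus, take $g=f(x_1)^2dx_2^2+\sum_{i\ne2}dx_i^2$, where $f(t)=C+\sum_{j\ge1}e^{-j^{1/\sigma}}\cos jt$ is positive. The function $f$ lies in $\mathcal G^\sigma$ and in no smaller class. The same then holds for the sectional curvature $-f''/f$, so $\sigma_*=\sigma$ by Lemma 2. Theorems 1 and 2 give $\alpha_*=2/d$ for a generic metric.

## 4 EQUIVALENCE BETWEEN APPROXIMATE POSITIVITY AND REGULARITY

The results above are governed by a deterministic quantity,
$$\mathcal D(\lambda)=\inf\{\|k_\lambda-S\|_\infty:\ S\text{ is a p.s.d. kernel on }M\}.$$
Along a minimizing geodesic, $k_\lambda$ is exactly the Gaussian kernel of the line. The next lemma therefore forces any approximate feature map to be very regular along geodesics.

**Lemma 1 (Approximate features are nearly polynomial).** *Let $\psi$ map an interval of length $2r$ into a real Hilbert space, with $|\langle\psi(s),\psi(t)\rangle-e^{-\lambda(s-t)^2}|\le\epsilon$ for all $s,t$. For every integer $m\ge1$, $\psi$ is within*
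$$Cm\big[\sqrt\epsilon+(11\lambda r^2/m)^{m/2}\big]$$
*of a vector-valued polynomial of degree less than $m$. The constant $C$ is absolute.*

The distance can be recovered from inner products of features, so it inherits their regularity. This gives one direction of the equivalence. The other is an explicit construction.

**Theorem 4 (Approximate positivity determines the Gevrey order).** *For every smooth metric, $\mathcal D(\lambda)=O(\lambda^{-A})$ for all $A$, and*
$$\sup\big\{b\ge0:\ \mathcal D(\lambda)\le e^{-\lambda^b}\text{ for all large }\lambda\big\}=\frac1{2\sigma_*-1},$$
*where the right side is $0$ if $\sigma_*=\infty$.*

To pass to samples, we compare this error with the smallest eigenvalue of a Euclidean Gaussian kernel matrix.

**Proposition 1 (Smallest eigenvalue on random points).** *Let $\iota:M\to\mathbb R^{d'}$ be a smooth embedding and $\kappa_\lambda(x,y)=e^{-\lambda|\iota x-\iota y|^2}$. There is $C$ such that, for large $n$ and each $\lambda\in[CN,N^2/\log n]$, with probability at least $1-2/n$,*
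$$\big(\kappa_\lambda(X_i,X_j)\big)_{i,j}\succeq e^{-CN^2/\lambda}I.$$

Classical bounds use the smallest distance between two points (Narcowich and Ward, 1992). For a random sample that distance has order $N^{-2}$, which puts $N^4/\lambda$ in the exponent. Proposition 1 replaces it by the typical spacing $1/N$. Balancing $N^2/\lambda$ against $\lambda^{1/(2\sigma-1)}$ gives the threshold $\lambda=N^{2-1/\sigma}$.

## 5 CONSEQUENCES FOR THE CHOICE OF BANDWIDTH

In terms of the bandwidth $h=\lambda^{-1/2}$, Theorem 2(a) permits $h=O(n^{-1/d}\sqrt{\log n})$ on every closed smooth manifold. Estimating a function of smoothness $\beta$ usually calls for the larger bandwidth $n^{-1/(2\beta+d)}$. Comparing exponents in Theorems 1–3 gives the following.

**Corollary 1 (Statistical bandwidths).** *Let $\beta>0$ and $\lambda_n=n^{2/(2\beta+d)}$, and suppose $\sigma_*<\infty$.*

- *If $\beta<d/(4\sigma_*-2)$, then $G_{\lambda_n}$ is positive definite with probability tending to one.*
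- *If $\beta>d/(4\sigma_*-2)$, then along a subsequence $G_{\lambda_n}$ is indefinite with probability tending to one.*

*For a residual set of smooth metrics, the second conclusion holds for every $\beta>0$.*

## 6 DISCUSSION AND FUTURE WORK

Our results account for the intervals of usable bandwidths seen by Feragen and Hauberg. On every closed smooth manifold, positivity persists at bandwidths much larger than the spacing of the sample. How much larger depends on the high derivatives of the metric.

**Infinite Gevrey order.** Theorem 4 covers every smooth metric, whereas Theorem 3 assumes $\sigma_*<\infty$. We expect $\alpha_*=2/d$ whenever $\sigma_*=\infty$, but have proved this value only for a residual set of metrics.

**Constants and other kernels.** We have not tracked how the constants depend on the dimension or the spread of $\mu$. The question of Feragen and Hauberg also concerns kernels $\exp(-\lambda\rho^q)$ with $q\ne2$ and spaces that are not manifolds. We do not treat those cases.

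## A Auxiliary results

### A.1 Classical facts

**Remez inequality** (Brudnyi and Ganzburg, 1973). If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ has positive measure and $\deg P\le m$, then $\sup_V|P|\le(4d|V|/|E|)^m\sup_E|P|$. This includes dimension one. We also use $\|P\|\le C^m\sup_Q|P|$, which follows by expanding in Chebyshev polynomials.

**Cauchy estimate.** Suppose a function is holomorphic and bounded by $A$ on the polydisc of radius $K\ge2$. On the unit polydisc, it is within $AK^{-m}$ of its Taylor polynomial of degree $m$.

**Bernstein inequality.** A univariate polynomial of degree at most $m$ that is bounded by $A$ on $[-r,r]$ is bounded by $Ae^{m|z|/r}$ at $z\in\mathbb C$.

**Two-constants theorem.** Suppose a holomorphic function on $|z|<R$ is bounded by $A$, and by $\epsilon\le A$ on the real diameter. Then it is bounded by $\sqrt{\epsilon A}$ on $|z|\le R/3$.

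**Gevrey calculus.** The class $\mathcal G^\sigma$ is closed under products, composition, local inversion and solution of ordinary differential equations (Komatsu, 1979, 1980). For a $\mathcal G^\sigma$ metric, compactness therefore gives uniform $\mathcal G^\sigma$ bounds near the origin for the functions $(v,v')\mapsto\rho^2(\exp_pv,\exp_{p'}v')$ with $\rho(p,p')\le2r_0$.

Let $f$ satisfy such bounds, with homogeneous Taylor terms $T_j$, and put $T=\sum_{j\le l}T_j$. For small $\delta$ and $R\le\delta l^{1-\sigma}$,
$$|f-T|\le(C\delta)^l\ \text{ on the real cube of half-width }R,\qquad\sum_{3\le j\le l}\|T_j\|R^j\le C\delta R^2.\tag{2}$$
The first bound is Taylor's theorem. The second follows from $\|T_j\|R^{j-2}\le Cj^{2\sigma-2}(C\delta)^{j-2}$.

### A.2 Intrinsic description of Gevrey metrics

**Lemma 2.** *For $\sigma\ge1$, the following are equivalent.*

*(a) The metric is of class $\mathcal G^\sigma$.*

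*(b) For some $B$, all $p$ and all $j\ge1$, the Taylor term of degree $j$ of $\rho^2(\exp_pv,\exp_pv')$ at the origin satisfies $\|T_j\|\le(Bj^{\sigma-1})^j$.*

*(c) For some $B$ and all $j\ge0$, the curvature tensor satisfies $|\nabla^j\mathrm{Rm}|\le B^{j+1}(j!)^\sigma$.*

*Moreover, the atlas in (a) can be chosen so that all Laplace eigenfunctions are $\mathcal G^\sigma$.*

*Proof.* Section A.1 shows that (a) implies (b).

Assume (b) and fix $l\ge1$. In normal coordinates, $g_{ab}(v)=-\frac12\partial_{v_a}\partial_{v'_b}\rho^2|_{v'=v}$. Hence the Taylor polynomial of $g$ of degree $l+2$ is entrywise within $1/(2d)$ of the identity on the complex polydisc of radius $s=cl^{1-\sigma}$. Replacing $g$ by this polynomial does not change $\nabla^l\mathrm{Rm}(p)$.

On the polydisc of radius $s/2$, the Christoffel symbols are then $O(1/s)$ and the curvature is $O(1/s^2)$. Take $l$ covariant derivatives, shrinking the radius by $s/(2l)$ each time. Each derivative multiplies the bound on the components by at most $Cl/s$. Thus $|\nabla^l\mathrm{Rm}(p)|\le Cs^{-2}(Cl/s)^l$, which gives (c).

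Assume (c), and let $\Delta u=-Eu$ with $\|u\|_2=1$. For a tensor $V$ of rank $i$, the commutator $[\Delta,\nabla]V$ is a sum of $O(i+1)$ contractions of $\mathrm{Rm}\otimes\nabla V$ and $\nabla\mathrm{Rm}\otimes V$. Leibniz's rule gives
$$|[\Delta,\nabla^l]u|\le Cl^2\sum_{j=0}^l\binom lj|\nabla^j\mathrm{Rm}|\,|\nabla^{l-j}u|.$$
Suppose $\|\nabla^ju\|_2\le A^j(j!)^\sigma$ for $j\le l$, where $A\ge2B$. Integration by parts yields
$$\|\nabla^{l+1}u\|_2^2=E\|\nabla^lu\|_2^2-\langle\nabla^lu,[\Delta,\nabla^l]u\rangle\le(E+2CBl^2)A^{2l}(l!)^{2\sigma}.$$
The induction closes when $A^2\ge E+2CB$. Sobolev embedding, whose constant is independent of the rank by Kato's inequality, now gives $|\nabla^ju|\le C^{j+1}(j!)^\sigma$.

The span of the eigenfunctions is dense in $C^1$. Near any point, some eigenfunctions $u_1,\dots,u_d$ therefore form a chart. Its inverse metric is $\Gamma_{ab}=\langle\nabla u_a,\nabla u_b\rangle$, and its coordinate fields are $\partial_a=\sum_b(\Gamma^{-1})_{ab}\nabla u_b$.

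For $x$ in a compact subset of the chart, put $[V]_{l,s}=\sum_{j\le l}s^j|\nabla^jV(x)|/j!$. This seminorm is submultiplicative, and $[\nabla V]_{l-1,s'}\le[V]_{l,s}/(s-s')$ for $s'<s$. For $s=cl^{1-\sigma}$, it is bounded uniformly in $l$ and $x$ on each eigenfunction, on its gradient and on $\Gamma$. For small $c$, a Neumann series about $\Gamma(x)$ bounds it on $\Gamma^{-1}$, and hence on $\partial_a$.

Apply $l$ coordinate fields in succession, decreasing the radius by $s/l$ each time. This bounds the coordinate derivatives of order $l$ of $\Gamma$, and of any given eigenfunction, by $C(Cl^\sigma)^l$. These charts form the required atlas. ∎

### A.3 Proof of Lemma 1

Interpolate $\psi$ at $m$ Chebyshev nodes. The error at any point is a linear combination of values of $\psi$, with coefficients of absolute sum at most $Cm$. Its squared norm is therefore within $C^2m^2\epsilon$ of the same quantity for the exact feature map $\phi(t)=e^{\mathrm iZt}\in L^2$, where $Z\sim\mathcal N(0,2\lambda)$.

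Since $\mathbb EZ^{2m}\le(4\lambda)^mm!$, the map $\phi$ is within $(4\lambda r^2)^{m/2}/\sqrt{m!}\le(11\lambda r^2/m)^{m/2}$ of its Taylor polynomial of degree $m-1$ at the midpoint. Interpolation reproduces that polynomial, so the interpolation error of $\phi$ is at most $Cm$ times this bound. ∎

### A.4 From a Gram matrix to a feature map

Given an integer $m\ge1$, a *window* is a set $\exp_p(rQ)$ with $r=C_1m/N$, where $C_1\geq1$ is a sufficiently large constant. We only use windows with $r\to0$. Polynomials on a window are taken in its normal coordinates.

**Lemma 3.** *With probability at least $1-e^{-m}$, a given window has the following property, in which case we call it good. For each $x$ in the window there are weights $w_i(x)$, supported on the sample points in the window, such that $\sum_i|w_i(x)|\le(8d)^m$ and $\sum_iw_i(x)P(X_i)=P(x)$ whenever $\deg P\le m$.*

*Proof.* Rescale the window to $Q$. By the Remez inequality, for every $P$ one of the two sets $\{\pm P\ge(8d)^{-m}\sup_Q|P|\}$ occupies at least a quarter of $Q$. These sets belong to a class of VC dimension at most $(2m)^d$. By the $\epsilon$-net theorem (Blumer et al., 1989), $Cm^d$ uniform points meet every member of the class that occupies at least a quarter of $Q$, with probability at least $1-e^{-m}/2$.

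By thinning, the sample contains a binomial number of independent uniform points of $Q$, with mean at least $cnr^d=cC_1^dm^d$. For large $C_1$, this number is at least $Cm^d$ with probability at least $1-e^{-m}/2$. On both events, $\sup_Q|P|$ is at most $(8d)^m$ times the maximum of $|P|$ over the sample points in the window. The Hahn–Banach theorem supplies the weights. ∎

Suppose $G_\lambda\succeq0$, and write $k_\lambda(X_i,X_j)=\langle\xi_i,\xi_j\rangle$. Assign $x$ to a good window containing it and put $\psi(x)=\sum_iw_i(x)\xi_i$. If $k_\lambda$ is within $\delta$ of a polynomial of degree at most $m$ on the product of the windows of $x$ and $y$, then
$$|\langle\psi(x),\psi(y)\rangle-k_\lambda(x,y)|\le2(8d)^{2m}\delta.\tag{3}$$

## B Equivalence between approximate positivity and regularity (Proof of Theorem 4)

### B.1 Regularity implies approximate positivity

The next lemma is related in spirit to the positivity of high powers of Hermitian kernels (Catlin and D'Angelo, 1999), but its proof is elementary.

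**Lemma 4.** *Let $\Psi(x,y)$ be a real symmetric polynomial kernel on $\mathbb R^d$ with $\Psi(x,0)=0$. Suppose $|\Psi(x,y)-x\cdot y|\le2^{-d-4}$ on the complex unit polydisc. For every $t\ge1$, the kernel $e^{t\Psi}$ is within $e^{-t}$ of a p.s.d. kernel on $\{|x|\le r_1\}$, where $r_1>0$ is an absolute constant.*

*Proof.* Write $\Psi-x\cdot y=\sum_{|\alpha|,|\beta|\ge1}c_{\alpha\beta}x^\alpha y^\beta$, so that $|c_{\alpha\beta}|\le2^{-d-4}$. Since $\sum_\alpha2^{-|\alpha|}\le2^d$, the Cauchy–Schwarz inequality gives
$$\Big|\sum c_{\alpha\beta}z_\alpha z_\beta\Big|\le\frac1{16}\sum_{|\alpha|\ge1}2^{|\alpha|}z_\alpha^2$$
for real $z_\alpha$. In $(x\cdot y)^j$, each monomial $x^\alpha y^\alpha$ with $|\alpha|=j$ has coefficient at least one. It follows that $\Psi(x,y)-f(x\cdot y)$ is p.s.d. on $\{|x|\le1/2\}$, where
$$f(s)=s-\frac1{16}\sum_{j\ge1}(2s)^j.$$
Hence $e^{t(\Psi-f(x\cdot y))}$ is p.s.d. there. It is also bounded by $e^t$.

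Expand $e^{tf(s)}=\sum_ja_js^j$. Then $a_0=1$, and differentiation gives
$$ja_j=t\Big(a_{j-1}-\frac1{16}\sum_{i=1}^ji2^ia_{j-i}\Big).$$
We claim that $a_j\ge4a_{j-1}>0$ for $1\le j\le t/8$. Inductively, $a_{j-i}\le4^{1-i}a_{j-1}$, so the subtracted term is at most $a_{j-1}/2$. Thus $a_j\ge ta_{j-1}/(2j)\ge4a_{j-1}$.

The kernel $e^{t(\Psi-f(x\cdot y))}\sum_{j\le t/8}a_j(x\cdot y)^j$ is therefore p.s.d. Cauchy's inequality on $|s|=1/4$ gives $|a_j|\le e^t4^j$. So this kernel differs from $e^{t\Psi}$ by at most $2e^{2t}(4r_1^2)^{t/8}$, which is at most $e^{-t}$ for small $r_1$. ∎

Fix an embedding $\iota:M\to\mathbb R^{d'}$ whose coordinates are finite combinations of eigenfunctions. One exists because embeddings are open in $C^1$. Scale it so that $c\rho(x,y)\le|\iota x-\iota y|\le\rho(x,y)/2$. With $\kappa_\lambda$ as in Proposition 1, write
$$k_\lambda=\kappa_\lambda h_\lambda,\qquad h_\lambda=\kappa_\lambda e^{-\lambda\Phi},\qquad\Phi(x,y)=\rho^2(x,y)-2|\iota x-\iota y|^2\in[\rho^2/2,\rho^2].$$

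**Proposition 2.** *The kernel $h_\lambda$ is within $\epsilon(\lambda)$ of a p.s.d. kernel, where $\epsilon(\lambda)=O(\lambda^{-A})$ for every $A$. If $g$ is of class $\mathcal G^\sigma$, then $\epsilon(\lambda)\le C\exp(-c\lambda^{1/(2\sigma-1)})$.*

*Proof.* **Local approximation.** Fix $p$. After a uniformly bounded linear change of normal coordinates, the Taylor series of $\Phi$ at $(p,p)$ begins with $|x-y|^2/2$. Let $T$ be its Taylor polynomial of degree $l$, and put
$$\Psi(x,y)=R^{-2}\big[T(Rx,0)+T(0,Ry)-T(Rx,Ry)\big],\qquad t=\lambda R^2.$$
Let $\eta$ be the supremum of $\lambda|\Phi-T|$ on the real cube of half-width $R$. We choose the parameters as follows.

- In the smooth case, fix any $l\ge4$ and take $R=\lambda^{-1/4}$. Then $t=\sqrt\lambda$ and $\eta=O(\lambda^{(3-l)/4})$.
- In the $\mathcal G^\sigma$ case, $\Phi$ is $\mathcal G^\sigma$ near the diagonal by Lemma 2. Take $l=\lceil\lambda^{1/(2\sigma-1)}\rceil$ and $R=\delta l^{1-\sigma}$ with $\delta$ small. Then $t\ge cl$, and (2) gives $\eta\le\lambda e^{-l}$.

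In both cases $\Psi$ satisfies Lemma 4 for large $\lambda$. We have
$$e^{-\lambda T(x,y)}=e^{-\lambda T(x,0)}e^{-\lambda T(y,0)}e^{t\Psi(x/R,y/R)},$$
and $\lambda T\ge-\eta\ge-1$ on the real cube. Hence, on a ball $B(p,c_0R)$, the kernel $e^{-\lambda\Phi}$ is within $C(e^{-t}+\eta)$ of a p.s.d. kernel $S_p$. The constants are uniform in $p$.

**Patching.** We represent each point by a Gaussian centred at it:
$$\kappa_\lambda(x,y)=\int_{\mathbb R^{d'}}\phi_x(u)\phi_y(u)\,du,\qquad\phi_x(u)=(4\lambda/\pi)^{d'/4}e^{-2\lambda|u-\iota x|^2}.$$
This identity is classical; Vankadara et al. (2021, Lemma 1) give a version for the maximum mean discrepancy. Let $\tilde\phi_x$ equal $\phi_x$ on $\{|u-\iota x|\le c_1R\}$ and zero elsewhere. Then $\|\phi_x\|_2=1$ and $\|\phi_x-\tilde\phi_x\|_2\le Ce^{-ct}$.

For small $c_1$, each set $\{x:\tilde\phi_x(u)\ne0\}$ lies in a ball $B(p(u),c_0R)$, with $p(u)$ chosen measurably from a finite net. The kernel
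$$S(x,y)=\int\tilde\phi_x(u)\tilde\phi_y(u)S_{p(u)}(x,y)\,du$$
is p.s.d. and is within $C(e^{-ct}+\eta)$ of $h_\lambda$. Both claims follow. ∎

Since $\kappa_\lambda S$ is p.s.d. and $0\le\kappa_\lambda\le1$, we also obtain $\mathcal D(\lambda)\le\epsilon(\lambda)$.

### B.2 Approximate positivity implies regularity

**Proposition 3.** *Let $a>0$. Suppose that for every large integer $m$ there are $\lambda\in[1,m^a]$ and a map $\psi$ from $M$ to a real Hilbert space such that*
$$|\langle\psi(x),\psi(y)\rangle-k_\lambda(x,y)|\le e^{-m}\quad\text{whenever }\rho(x,y)\le r_0.$$
*Then $2\sigma_*-1\le a$.*

*Proof.* **Step 1: $a\ge1$.** By compactness, some unit-speed geodesic $\gamma$ satisfies $\rho(\gamma(0),\gamma(L))\le r_0$ for some $L\ge2r_0$. Suppose $a<b<1$, and set $l=\lfloor m^b\rfloor$ and
$$f(t)=\langle\psi(\gamma(0)),\psi(\gamma(t))\rangle-e^{-\lambda t^2}.$$
Apply Lemma 1 to $\psi\circ\gamma$ and to an exact feature map of the line. Since $\lambda=o(l)$ and $l=o(m)$, on every interval of length $r_0$ the function $f$ is within $e^{-\omega(l)}$ of a polynomial of degree at most $l$.

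We have $|f|\le e^{-m}$ on $[0,r_0]$. The Remez inequality extends a bound on a polynomial from half of an interval to all of it, at the cost of a factor $8^l$. A fixed number of such steps gives $|f(L)|=e^{-\omega(l)}$. But $f(L)\ge e^{-\lambda r_0^2}-e^{-4\lambda r_0^2}-e^{-m}\ge e^{-o(l)}$, a contradiction.

**Step 2: polynomial approximation.** Put $s=(a+1)/2\ge1$ and $r=cm^{1-s}$, with $c$ so small that $2r\le r_0$ and $11\lambda r^2\le m/e$. For $p\in M$ and tangent vectors $v,v'$ of norm at most one, let
$$\varphi(t)=\rho^2(\exp_ptv,\exp_ptv').$$
All estimates below are uniform in $p,v,v'$.

Apply Lemma 1 along both geodesics and take the inner product of the two polynomials. This gives a real polynomial $F_m$ of degree at most $2m$ that is within $e^{-m/3}$ of $e^{-\lambda\varphi}$ on $[-r,r]$. On that interval, $\lambda\varphi\le4\lambda r^2\le m/7$. Together with the Bernstein inequality, this yields
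$$|F_me^{\lambda\varphi}-1|\le e^{-m/6}\ \text{ on }[-r,r],\qquad|F_m(z)|\le2e^{2m|z|/r}\ \text{ on }\mathbb C.\tag{4}$$

**Step 3: zero-free discs give regularity.** Suppose that $\tau>1$, $\tau\ge s$, and $F_m$ has no zero in $|z|\le2R_m$ for all large $m$, where $R_m=c'm^{1-\tau}$. We show that $g$ is of class $\mathcal G^\tau$, using Bernstein's telescoping argument from approximation theory. We may assume $2R_m\le r$.

Define $H_m=-\lambda^{-1}\log F_m$, with the branch that is real at $0$. By (4) and the Borel–Carathéodory inequality, $|H_m|\le Cm$ on $|z|\le R_m$. Also $|H_m-\varphi|\le2e^{-m/6}$ on the real diameter. The two-constants theorem gives
$$|H_{m+1}-H_m|\le e^{-m/13}\quad\text{on }|z|\le R_{m+1}/3,\qquad m\ge m_0.$$

For fixed $j$, we have $H_m^{(j)}(0)\to\varphi^{(j)}(0)$. To see this, take difference quotients of order $j$ with step $e^{-\sqrt m}$. Those of $H_m-\varphi$ tend to zero. Those of $H_m$ and $\varphi$ differ from the respective derivatives by at most $e^{-\sqrt m}m^{O(1)}$.

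Cauchy's inequality now gives, for all $j\ge1$,
$$\frac{|\varphi^{(j)}(0)|}{j!}\le Cm_0R_{m_0}^{-j}+\sum_{m\ge m_0}e^{-m/13}(Cm^{\tau-1})^j\le(Bj^{\tau-1})^j.$$
The left side is $|T_j(v,v')|$ in the notation of Lemma 2. Since $v,v'$ range over unit balls, the same bound holds for $\|T_j\|$ with a larger $B$. Lemma 2 shows that $g$ is of class $\mathcal G^\tau$.

**Step 4: $\sigma_*<\infty$.** By (4), $F_m(0)\ge1/2$ and $|F_m|\le2e^2$ on $|z|\le r/m$. Thus $F_m$ has no zero in $|z|\le cr/m$, and Step 3 applies with $\tau=s+1$.

**Step 5: $\sigma_*\le s$.** Suppose $\sigma_*>s$, and take $\sigma>\sigma_*$. Let $l=\lceil m^{s/\sigma}\rceil$ and $R=\delta l^{1-\sigma}$, and let $T$ be the Taylor polynomial of $\varphi$ of degree $l$. For small $\delta$,
$$R\le r,\qquad\lambda R^2\le mR/r\le C\delta l.$$
By (2), $|T-\varphi|\le e^{-l}$ on $[-R,R]$ and $|T|\le CR^2$ on $|z|\le R$.

It follows from (4) that $F_me^{\lambda T}-1$ is bounded by $3e^{C\delta l}$ on this disc. Since $l=o(m)$ and $\lambda$ is polynomially bounded in $l$, it is bounded by $e^{-l/2}$ on the real diameter. Choose $\delta$ with $C\delta<1/4$. The two-constants theorem gives $|F_me^{\lambda T}-1|<1$ on $|z|\le R/3$, so $F_m$ has no zero there.

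Step 3 therefore applies with $\tau=1+(\sigma-1)s/\sigma>s$. As $\sigma\downarrow\sigma_*$, this number tends to $1+(\sigma_*-1)s/\sigma_*<\sigma_*$. This contradicts the definition of $\sigma_*$. ∎

*Proof of Theorem 4.* Proposition 2 gives the superpolynomial decay, and shows that the supremum is at least $1/(2\sigma_*-1)$. Conversely, suppose $b>0$ is admissible and $a>1/b$. Then $\mathcal D(m^a)<e^{-m}$ for large $m$. Every p.s.d. kernel has a feature map, so Proposition 3 gives $a\ge2\sigma_*-1$. Let $a\downarrow1/b$. ∎

## C Impossibility for generic metrics (Proof of Theorem 1)

**Proposition 4.** *Let $g_0$ be a smooth metric that is analytic in a chart near some point $o$, and let $a_n=o(N^2/\log n)$. There are metrics $g_n\to g_0$ in $C^\infty$ such that $p_n^-(a_n)$, computed for $g_n$, tends to one.*

*Proof.* Choose even integers $l=l_n$ with
$$l/\log n\to\infty,\qquad l/N\to0,\qquad la_n/N^2\to0.$$
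Put $m=Kl$, $r=C_1m/N$ and $R=r/\beta$. The small constant $\beta$ will depend only on $d$, and the large integer $K$ is chosen last.

Work in the normal coordinates of $g_0$ at $o$. Let $\chi$ be smooth and supported in $2Q$, with $0\le\chi\le1$ and $\chi=1$ on $Q$. Define
$$g_n=g_0+e^{-2l}\chi(x/R)(x_1/R)^l\,dx_2^2,$$
and let $\rho_n$ be its distance. The perturbation has $C^j$ norm $O(e^{-l}N^j)$, so $g_n\to g_0$ in $C^\infty$.

The window $rQ$ is good with probability tending to one. Assume that it is good and that $G_\lambda\succeq0$ for some $\lambda\le a_n$. We derive a contradiction for large $n$. By (1), we may replace $\lambda$ by a multiple so that $1\le\lambda r^2=o(l)$.

**A feature map.** In the coordinates $x/R$, the metric $R^{-2}g_n$ extends holomorphically from $Q$ to the unit polydisc, where it converges uniformly to the Euclidean metric. Its exponential map and the local inverse of that map then converge on smaller polydiscs. Hence $R^{-2}\rho_n^2$ has a uniformly bounded holomorphic extension to a polydisc of radius $c_d$ in $\mathbb C^{2d}$.

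By the Cauchy estimate, on $rQ\times rQ$ the kernel $e^{-\lambda\rho_n^2}$ is within $e^{o(l)}(\beta/c_d)^m$ of a polynomial of degree $m$. For small $\beta$, (3) gives a feature map on $rQ$ with error at most $e^{-Kl}$.

**Two nearly polynomial functions.** Let $\gamma(t)=rte_1$ for $|t|\le1$, and let $q=re_2$. We have $g_n\ge g_0$, with equality on the tangent vectors of $\gamma$. Thus $\rho_n(\gamma(s),\gamma(t))=r|s-t|$. By Lemma 1, the function $e^{-\lambda\rho_n^2(\gamma(t),q)}$ is within $e^{-Kl/3}$ of a polynomial of degree at most $l/2$.

The same holds for $e^{-\lambda\rho_0^2(\gamma(t),q)}$ by the Cauchy estimate. Indeed, since $g_0$ is analytic and $r\to0$, this function is eventually holomorphic and bounded by $e^{o(l)}$ on any fixed disc. Therefore
$$u(t)=e^{-\lambda\rho_0^2(\gamma(t),q)}-e^{-\lambda\rho_n^2(\gamma(t),q)}$$
is within $2e^{-Kl/3}$ of a polynomial of degree at most $l/2$ on $[-1,1]$.

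**Their difference behaves like $t^l$.** Put $\eta=(\beta/e^2)^l$. On $RQ$, the perturbation equals $\eta(x_1/r)^ldx_2^2$. Parametrize geodesics by $[0,1]$, so that squared distance is minimal energy.

The $g_0$-geodesic from $\gamma(t)$ to $q$ depends smoothly on its endpoints, and lies in $\{x_1=0\}$ when $t=0$. Along it, therefore, $|x_1|\le Cr|t|$ and $|\dot x_2|\le Cr$. Its $g_n$-energy gives
$$0\le(\rho_n^2-\rho_0^2)(\gamma(t),q)\le Cr^2\eta(C|t|)^l.$$

After rescaling by $1/r$, the minimizing $g_n$-geodesic from $\gamma(1)$ to $q$ converges in $C^1$ to a straight segment. On its first quarter, $x_1\ge r/2$ and $\dot x_2\ge r/2$. Its $g_0$-energy is at least $\rho_0^2(\gamma(1),q)$, so
$$(\rho_n^2-\rho_0^2)(\gamma(1),q)\ge r^2\eta2^{-l}/16.$$

Since $1\le\lambda r^2=o(l)$, for large $n$ we obtain $|u(t)|\le\eta(C_2|t|)^l$ and $u(1)\ge\eta3^{-l}$, with $C_2$ independent of $K$. The Remez inequality from $[-s,s]$ to $[-1,1]$ gives
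$$\eta3^{-l}\le(4/s)^{l/2}\big[\eta(C_2s)^l+2e^{-Kl/3}\big]+2e^{-Kl/3}.$$
Choose $s\in(0,1)$ with $2C_2\sqrt s\le1/4$, and then choose $K$ large. The right side is at most $2\eta4^{-l}$, a contradiction. ∎

*Proof of Theorem 1.* By (1), the event defining $p_n^-(a_n)$ says that $G_\lambda$ has a negative eigenvalue throughout the compact interval $[a_n/2,a_n]$. For a fixed sample, this condition is open in $g$. Fatou's lemma shows that $p_n^-(a_n)$ is lower semicontinuous in $g$. Hence
$$U_j=\{g:\ p_n^-(a_n)>1-1/j\text{ for some }n\ge j\}$$
is open. Metrics that are analytic near a point are dense, so Proposition 4 shows that $U_j$ is dense.

For fixed distinct points, the event defining $p_n^+(b_n)$ is also open in $g$. Large $\lambda$ are handled by diagonal dominance, and the remaining $\lambda$ by compactness. So the sets $V_j$, defined like $U_j$ with $p_n^+(b_n)$, are open. By Theorem 2(b), proved below, they contain all analytic metrics, which are dense by Whitney's approximation theorem. The residual set is $\bigcap_j(U_j\cap V_j)$. ∎

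## D Sufficient conditions (Proof of Theorem 2)

### D.1 Polynomials that vanish on a random set

For a finite set $Y\subset\mathbb R^d\setminus\{0\}$, define
$$W(Y)=\min\{\deg P+\log\|P\|:\ P(0)=1,\ P=0\text{ on }Y\}.$$
This cost is monotone in $Y$. Multiplying polynomials, rescaling them, and using a linear factor give, respectively,
$$W(Y\cup Y')\le W(Y)+W(Y'),\quad W(2^{-j}Y)\le(1+j)W(Y),\quad W(\{y\})\le1+\log(1+|y|_\infty^{-1}).\tag{5}$$

**Lemma 5.** *Let $\Pi$ be a Poisson process of intensity $\nu^d$ on $Q$, where $\nu\ge1$. Then $\mathbb P(W(\Pi)>C_3\nu)\le e^{-\nu}$, where $C_3$ depends only on $d$.*

*Proof.* **The median.** Let $\Pi'$ be Poisson with the same intensity on $2Q$, and let $U$ be independent and uniform on $Q$. With probability at least $3/4$, $\Pi'$ has at most $4(4\nu)^d$ points. By counting dimensions, a nonzero polynomial $P$ of degree at most $C\nu$ then vanishes on $\Pi'$.

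By the Remez inequality, $|P(U)|\ge e^{-C\nu}\sup_{2Q}|P|$ with conditional probability at least $3/4$. The polynomial $P(U+\cdot)/P(U)$ vanishes on $(\Pi'-U)\cap Q$, which has the law of $\Pi$. Hence $\mathbb P(W(\Pi)\le C_0\nu)\ge1/2$.

**The tail.** We use Talagrand (1995, Theorem 3.1.1), whose application to subadditive functions follows Schechtman (2003). Let $A$ have probability at least $1/2$ in a product space, and let $q\ge2$ be an integer. Let $T(\omega)$ be the minimum, over $a^1,\dots,a^q\in A$, of the number of coordinates $i$ with $\omega_i\notin\{a_i^1,\dots,a_i^q\}$. The theorem states that $\mathbb Eq^T\le2^q$.

For $0\le j\le\log_2\nu$, let $\Pi_j=(2^j\Pi)\cap(Q\setminus\frac12Q)$. These processes are independent and have intensities $(2^{-j}\nu)^d$. By the median bound and monotonicity, $W(\Pi_j)\le C_02^{-j}\nu$ with probability at least $1/2$.

Give the points independent uniform labels from a finite set, so large that two points share a label with probability at most $e^{-\nu}/3$. The label classes of $\Pi_j$ are independent coordinates. Apply Talagrand's theorem to the event $W(\Pi_j)\le C_02^{-j}\nu$, with $q_j=2^{\lceil(j+1)/2\rceil}$. This defines independent variables $T_j$.

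A single point of $\Pi_j$ costs at most $3$. When the labels are distinct, (5) therefore gives
$$W(\Pi)\le\sum_j(1+j)\big(q_jC_02^{-j}\nu+3T_j\big)+Z,\qquad Z=\sum_{y\in\Pi\cap\nu^{-1}Q}W(\{y\}).$$
The deterministic terms sum to at most $C\nu$. For the others,
$$\mathbb E\,2^{\frac12\sum_j(1+j)T_j}\le\prod_j2^{q_j}\le e^{C\nu},\qquad\mathbb Ee^{Z/2}\le\exp\Big(C\nu^d\int_{\nu^{-1}Q}|y|_\infty^{-1/2}dy\Big)\le e^{C\nu}.$$
Markov's inequality completes the proof. ∎

### D.2 Proof of Proposition 1

Put $m=N^2/\lambda\ge\log n$ and $r=AN/\lambda$, where the constant $A\ge1$ is chosen below. Then $Nr=Am$ and $\lambda r^2=A^2m$.

Fix $i$, condition on $X_i$, and translate so that $\iota X_i=0$. Let $\pi$ be the orthogonal projection onto the tangent space of $\iota(M)$ there. The assumption $\lambda\ge CN$ makes $r$ small. Hence $\pi\iota$ is injective on $\{|\iota x|\le r\}$, with Jacobian bounded below.

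Except with probability $e^{-cn}$, the other sample points can be coupled to lie in a Poisson process of intensity $2n\mu$. Those with $|\iota X_j|\le r$ are then mapped by $\pi\iota/r$ into a Poisson process on $Q$ of intensity $\nu^d$. Here $\nu=C_4Am$, and $C_4\ge2$ does not depend on $A$.

By Lemma 5, except with a further probability $n^{-2}$, there is a polynomial $P$ that vanishes at these images, with $P(0)=1$ and $\deg P+\log\|P\|\le C_3\nu$. Take $A=C_3C_4+2$ and define
$$f_i(u)=P(\pi u/r)\,e^{-\lambda|u|^2}.$$
For $|u|=sr$ with $s\ge1$, we have $|f_i(u)|\le\exp\big((C_3\nu-A^2m)s^2\big)\le n^{-2}$. Thus $f_i(\iota X_i)=1$ and $|f_i(\iota X_j)|\le n^{-2}$ for $j\ne i$.

In the reproducing kernel Hilbert space of $e^{-\lambda|u-u'|^2}$, the function $u^\alpha e^{-\lambda|u|^2}$ has squared norm $\alpha!/(2\lambda)^{|\alpha|}$. Since $\deg P\le\lambda r^2$, the norm of $f_i$ is at most $\|P\|\le e^{C_3\nu}$.

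With probability at least $1-2/n$, such a function exists for every $i$. Given $a\in\mathbb R^n$, choose $i$ maximizing $|a_i|$. Then
$$\frac{|a|}{2\sqrt n}\le\Big|\sum_ja_jf_i(\iota X_j)\Big|\le e^{C_3\nu}\Big(\sum_{j,j'}a_ja_{j'}\kappa_\lambda(X_j,X_{j'})\Big)^{1/2}.$$
Since $m\ge\log n$, the smallest eigenvalue is at least $e^{-Cm}$. ∎

### D.3 Proof of Theorem 2

Use the embedding of Section B.1, and suppose the conclusion of Proposition 1 holds at $\lambda_0$. Put $\zeta=e^{-CN^2/\lambda_0}$. For $\lambda\ge\lambda_0$, we have $\kappa_\lambda=\kappa_{\lambda_0}\kappa_{\lambda-\lambda_0}$, and the second factor has unit diagonal. By Schur's theorem, the Gram matrix of $\kappa_\lambda$ also dominates $\zeta I$.

Write $h_\lambda=S+E$ as in Proposition 2, with $S$ p.s.d. and $|E|\le\epsilon(\lambda)$. The diagonal of $S$ is at least $1-\epsilon(\lambda)$. Applying Schur's theorem to $\kappa_\lambda S$, and bounding $\kappa_\lambda E$ entrywise, gives
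$$G_\lambda\succeq\big[\zeta(1-\epsilon(\lambda))-n\epsilon(\lambda)\big]I\qquad\text{for all }\lambda\ge\lambda_0.\tag{6}$$

For (a), we may assume $\varepsilon\le1$. Take $\lambda_0=\varepsilon N^2/\log n$. Then $\zeta=n^{-C/\varepsilon}$, while $\sup_{\lambda\ge\lambda_0}\epsilon(\lambda)$ decays faster than every power of $n$.

For (b), take $\lambda_0=KN^{2-1/\sigma}$ with $K\ge1$. Then $\zeta=\exp(-CN^{1/\sigma}/K)$, while $\epsilon(\lambda)\le C\exp(-cN^{1/\sigma})$ for $\lambda\ge\lambda_0$. Choose $K$ large.

In both cases the bracket in (6) is positive for large $n$. ∎

## E Necessary conditions (Proof of Theorem 3)

We may assume $\theta>0$. Suppose $\limsup_np_n^-(N^\theta)<1$. Since $\theta\sigma_*<2\sigma_*-1$, we can choose $\sigma>\sigma_*$ and $a$ with
$$\theta\sigma<a<2\sigma_*-1.$$
We verify the hypothesis of Proposition 3 for this $a$, which is a contradiction.

Given a large $m$, take $n=\lceil(m^\sigma\log m)^d\rceil$ and cover $M$ by $O(n)$ windows of half-width $r=C_1m/N$. By Lemma 3, they are all good with probability tending to one. Hence there is a sample for which all windows are good and $G_\lambda\succeq0$ for some $\lambda\le N^\theta$. By (1), we may assume $1\le\lambda\le N^\theta\le m^a$. Since $\theta<2-1/\sigma$,
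$$r=o(m^{1-\sigma}),\qquad\lambda r^2=o(m).$$

Let $\rho(x,y)\le r_0$, and let $p,p'$ be the centres of the windows assigned to $x,y$. Put $f(v,v')=\rho^2(\exp_pv,\exp_{p'}v')$, and let $T$ be its Taylor polynomial of degree $m$. By (2), $|f-T|=e^{-\omega(m)}$ on $rQ\times rQ$.

The gradient of $f$ at the origin is $O(\rho(p,p'))$. So for each fixed $K$ and large $m$, (2) gives
$$\operatorname{Re}T\ge\rho^2(p,p')-C\rho(p,p')Kr-CK^2r^2\ge-C'K^2r^2$$
on the complex polydisc of radius $Kr$. Thus $|e^{-\lambda T}|\le e^{o(m)}$ there. By the Cauchy estimate, $e^{-\lambda T}$ is within $e^{o(m)}K^{-m}$ of a polynomial of degree $m$ on $rQ\times rQ$.

Since $K$ is arbitrary, $k_\lambda$ is within $e^{-\omega(m)}$ of such a polynomial, uniformly in $p,p'$. By (3), the feature map built from the sample has error at most $e^{-m}$ whenever $\rho(x,y)\le r_0$. This is the required contradiction.

Finally, $p_n^+(\Lambda)+p_n^-(\Lambda)\le1$, so $\alpha_*\ge(2-1/\sigma_*)/d$. Theorem 2(b), applied with $\sigma\downarrow\sigma_*$, gives the reverse inequality. ∎
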